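# A Computational Threshold for Multivariate Least Trimmed Squares under Oblivious Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many regular observations a polynomial-time method needs to fit a regression with $p$ carriers and a fixed number of responses, when the errors are independent of the carriers but otherwise arbitrary. Suppose that $h$ of the $n$ errors lie in an unknown ellipsoid, and that at most $k$ lie in any tube obtained by sliding this ellipsoid along a line. For subexponential carriers we give an affine equivariant algorithm which succeeds once $h^2\ge Cpk\log^5n$, in a number of arithmetic operations polynomial in $n$ and the required number of digits. With two or more responses and outliers in general position, it finds an exact fit supported by only $Cp\log^5n$ observations. Conversely, if worst-case lattice problems are hard for quantum computers, then for $h^2\le p^{1-\gamma}k$, with any fixed $\gamma>0$, there are error distributions at which every polynomial-time algorithm fails, even with normal carriers. As corollaries we obtain upper and lower bounds for approximating the multivariate least trimmed squares objective.

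*Keywords:* Multivariate Regression, Least Trimmed Squares, Exact Fit, Oblivious Outliers, Average-Case Complexity.

## 1 Introduction

In multivariate regression one observes carriers $x_i\in\mathbb R^p$ and responses $y_i\in\mathbb R^q$ linked by
$$y_i=\mathcal B^tx_i+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
We take the carriers to be i.i.d., and $(\varepsilon_1,\dots,\varepsilon_n)$ to be independent of them. The errors absorb the intercept, and most of them may be gross. Such vertical outliers are called oblivious.

For $H\subset\{1,\dots,n\}$, let $\hat{\mathcal B}_{LS}(H)$ and $\hat\Sigma_{LS}(H)$ be the slope and the residual covariance matrix (with divisor $\#H$) of the least squares fit, with intercept, to the observations in $H$. The multivariate least trimmed squares (MLTS) estimator of Agulló, Croux and Van Aelst (2002) uses a subset attaining
$$Q_h=\min_{\#H=h}\det\hat\Sigma_{LS}(H). \tag{1.2}$$
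For $q=1$ it is the LTS estimator of Rousseeuw (1984). Its authors chose this criterion mainly for computational reasons. Following Rousseeuw and Van Driessen (1999), they apply concentration steps to random subsets of size $p+q$. But with $h$ regular observations such a subset is clean with probability at most $(h/n)^{p+q}$, so it remains to be seen when a fast algorithm can be guaranteed to find the fit.

Exact minimization is NP-hard for arbitrary data (Bernholt 2006), and the approximations of Mount et al. (2014) take time exponential in $p$. The subspace method of Hardt and Moitra (2013) finds an exact fit when $h/n>p/(p+q)$. More is possible under (1.1). For $q=1$ and normal carriers, d'Orsi, Novikov and Steurer (2021) showed that Huber's estimator is consistent when $h^2\gg pn$, that is, when $n\gg p/\alpha^2$ with $\alpha=h/n$. Exhaustive search finds an exact fit already when $n$ is of order $p/\alpha$. Diakonikolas et al. (2025a) proved a lower bound of about $\sqrt p/\alpha^2$ for statistical query algorithms, and conjectured that efficient algorithms need order $p/\alpha^2$ observations.

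Fitting several responses jointly is known to improve the efficiency of robust estimators (see e.g. Ding et al. 2026). Related effects of dimension occur in estimating the common mean of normal variables with different variances (Chierichetti et al. 2014, Compton and Valiant 2024), where Diakonikolas et al. (2025b) refine an estimate one subspace at a time. For regression, we know of no earlier polynomial-time guarantee under (1.1) that covers arbitrary outliers in general position when $h^2\ll pn$.

We show that $n$ should be replaced by the largest number $k$ of errors *near one line*. For fixed $q$ and subexponential carriers, $h^2\ge Cpk\log^5n$ is sufficient. Under a standard lattice assumption, $h^2\le p^{1-\gamma}k$ is not. With one response $k=n$, and we obtain the conjectured bound up to a factor $p^\gamma$, conditionally and for responses recorded to any inverse polynomial accuracy. With two responses $k$ can be as small as $h+1$, and the number of outliers then enters only through its logarithm.

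Section 2 defines the two counts. Section 3 describes the algorithm and Section 4 gives its accuracy. Section 5 contains the lower bound and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Definitions and properties

Throughout, $q$ is fixed, $n\ge3$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\preceq$ for the ordering of symmetric matrices, and put
$$\lambda=\log n,\qquad d=p\log n.$$
The carriers have a nonsingular covariance matrix $\Sigma_x$ and are subexponential: for some $K$,
$$\big(E|u^t(x-Ex)|^m\big)^{1/m}\le Km\,(u^t\Sigma_xu)^{1/2}\quad\text{for all }u\in\mathbb R^p,\ m\ge1. \tag{2.1}$$
This covers the normal and exponential designs of Agulló et al. (2002), but not their Cauchy design.

**Definition 1.** *For a positive definite $q\times q$ matrix $\Gamma$, let $\mathcal E_\Gamma=\{e:e^t\Gamma^{-1}e\le1\}$ and*
$$h_\Gamma=\max_{\mu}\#\{i:\varepsilon_i\in\mu+\mathcal E_\Gamma\},\qquad k_\Gamma=\max_{\mathcal L}\#\{i:\varepsilon_i\in\mathcal L+\mathcal E_\Gamma\},$$
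*where $\mu$ runs over the points and $\mathcal L$ over the lines of $\mathbb R^q$.*

Thus $h_\Gamma\le k_\Gamma\le n$, with $k_\Gamma=n$ if $q=1$. We first record what can be done with unlimited computing time.

**Proposition 1.** *Let the carriers be normal and the errors i.i.d. There is a constant $C=C(q)$ such that, with probability at least $1-1/n$, every $H$ with $\#H\ge Cp\log n$ satisfies*
$$(\hat{\mathcal B}_{LS}(H)-\mathcal B)^t\Sigma_x(\hat{\mathcal B}_{LS}(H)-\mathcal B)\preceq(9n/\#H)^2\,\hat\Sigma_{LS}(H).$$

Hence, if $h\ge Cp\log n$ errors lie in a ball of radius $\sigma$, exact LTS estimates each column of $\Sigma_x^{1/2}\mathcal B$ to within $9\sigma n/h$, wherever the other errors are.

## 3 Algorithm

Let $\bar x$ and $S_x$ be the sample mean and covariance of the carriers, and let $S_0=\hat\Sigma_{LS}(\{1,\dots,n\})$. The algorithm requires $S_x$ and $S_0$ to be nonsingular. Our statements about it refer to samples whose errors do not all lie on one hyperplane, and nonsingularity then holds on the events considered below. The inputs are the data, a tuning constant $c_0$ and a precision $T\ge1$. Put
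$$\Gamma_0=4^{-T}S_0,\qquad \rho=c_0^2\lambda.$$

The algorithm updates a fit $\hat{\mathcal B}$ together with a nonsingular $q\times q$ matrix $A$, which is meant to certify that
$$\|\Sigma_x^{1/2}(\mathcal B-\hat{\mathcal B})A\|\le1. \tag{3.1}$$
It works with the standardized residuals $r_j=A^t(y_j-\hat{\mathcal B}^tx_j)$.

**Start.** Let $\hat{\mathcal B}$ be the least squares slope and choose $A$ with $A^tS_0A=I$. We make $A$ unique by requiring that the first $q$ linearly independent vectors $r_j-\bar r$ form an upper triangular matrix with positive diagonal.

**Windows.** For each $J=(j_0,\dots,j_q)\in\{1,\dots,n\}^{q+1}$ form
$$M_J=\rho^2I+A^t\Gamma_0A+4q\sum_{l=1}^q(r_{j_l}-r_{j_0})(r_{j_l}-r_{j_0})^t,$$
with eigenvalues $s_1^2\le\dots\le s_q^2$ and orthonormal eigenvectors $v_1,\dots,v_q$. The axial windows and, if $q\ge2$, the planar windows are the $q\times q$ matrices
$$L^{(1)}_\tau=\Big(\frac{v_1}{\tau s_1},\frac{v_2}{s_2},\dots,\frac{v_q}{s_q}\Big),\qquad L^{(2)}_\tau=\Big(\frac{v_1}{\tau s_2},\frac{v_2}{\tau s_2},0,\dots,0\Big),$$
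where $\tau$ runs over the powers of $\exp(\lambda^{-2})$ in $[1,n^2]$.

**Step.** We use Tukey's biweight $\kappa(z)=(1-\|z\|^2)_+^2$, and put $\psi_l(z)=z_l\kappa(z)$. For a $q\times q$ matrix $L$ let
$$N(L)=\max_i\sum_j\kappa\big(L^t(r_j-r_i)\big).$$
For $i\le n$ and $l\le q$, put $z_j=L^t(r_j-r_i)$ and
$$a=L\sum_j\nabla\psi_l(z_j),\qquad b=S_x^{-1}\sum_j(x_j-\bar x)\psi_l(z_j).$$
Call $(L,i,l)$ *informative* if
$$\|a\|\ge c_0\Big\{\sqrt{d(N(L)+d)}+N(L)\|L\|^2\Big\}. \tag{3.2}$$
If some window gives an informative triple, take the first one in a fixed order and replace $(\hat{\mathcal B},A)$ by
$$\Big(\hat{\mathcal B}+\frac{b\,a^tA^{-1}}{\|a\|^2},\ \ A\Big(\tfrac12I+2^q\frac{aa^t}{\|a\|^2}\Big)\Big). \tag{3.3}$$
Then recompute the windows and repeat. If there is no informative triple, stop.

The update is a one-step M-correction of a single linear combination of the responses. The subsets $J$ have size $q+1$, whatever the value of $p$. As with concentration steps and the ellipsoid method, progress is measured by a determinant.

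**Theorem 1.** *The output is regression equivariant, and affine equivariant in the carriers and in the responses. Every step at least doubles $|\det A|$. The algorithm stops after $O(T+\log n)$ steps and $O(n^{q+3}(T+\log n)\log^3n)$ arithmetic operations, counting a $q\times q$ eigendecomposition as one operation.*

## 4 Accuracy

The first lemma shows that $b$ estimates $(\mathcal B-\hat{\mathcal B})Aa$. It is a uniform and approximate version of the identity of Stein (1981). Let $\nu(L)$ be the largest number of the points $L^tA^t\varepsilon_j$ in a closed ball of radius 1.

**Lemma 1.** *Assume (2.1). There is a constant $C=C(q,K)$ such that, if $n\ge Cp\log^5n$, the following hold with probability at least $1-1/n$.*

*(a) The starting pair satisfies (3.1).*

*(b) For every pair satisfying (3.1) and every $L$ with $\|L\|\le1$,*
$$C^{-1}(\nu(L)+d)\le N(L)+d\le C(\nu(L)+d).$$

*(c) For all such pairs and $L$, and all $i$ and $l$,*
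$$\|\Sigma_x^{1/2}\{(\mathcal B-\hat{\mathcal B})Aa-b\}\|\le C\Big\{\sqrt{d(N(L)+d)}+N(L)\|L\|^2\Big\}+2^{-q-3}\|a\|.$$

The second lemma is deterministic. The weight in a growing window cannot remain proportional to its volume, since there are only $n$ points. Where it falls behind, $a$ is large.

**Lemma 2.** *Let $n\ge n_0(q)$, fix $J$, and let $m\in\{1,2\}$ with $m\le q$. There are a window $L=L^{(m)}_\tau$, a center $i$ and an index $l\le m$ such that*
$$N(L)\ge e^{-2}\tau^mN(L^{(m)}_1)\qquad\text{and}\qquad\sum_j\partial_l\psi_l(z_j)\ge\frac{N(L)}{4\lambda}.$$

The ratio of $\|a\|$ to $\sqrt{N(L)}$ is thus at least proportional to $\tau^{m/2-1}$. Dilation costs nothing in a plane, whereas along a line it costs a factor $\sqrt\tau$. This is why only the errors near a line matter in our main result.

**Theorem 2.** *Assume (2.1), and let $c_0$ exceed a constant depending on $q$ and $K$. There is a constant $C=C(q,K,c_0)$ such that the following holds with probability at least $1-1/n$. Simultaneously for all $\Gamma\succeq\Gamma_0$ with*
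$$h_\Gamma^2\ge C\,p\,k_\Gamma\log^5n, \tag{4.1}$$
*the output of the algorithm satisfies*
$$(\hat{\mathcal B}-\mathcal B)^t\Sigma_x(\hat{\mathcal B}-\mathcal B)\preceq C\,\frac{p\,k_\Gamma\log^3n}{h_\Gamma^2}\,\Gamma. \tag{4.2}$$

The algorithm is not told the number, location or scatter of the regular errors. When $k_\Gamma$ is of order $h_\Gamma$, the rate in (4.2) is, up to logarithms, that of least squares on the regular observations alone.

**Corollary 1.** *In the setting of Theorem 2, suppose that $h$ errors coincide, that no line contains more than $k$ errors, and that $h^2\ge Cpk\log^5n$. There is a $T_0$, depending only on the errors, such that with probability at least $1-1/n$,*
$$(\hat{\mathcal B}-\mathcal B)^t\Sigma_x(\hat{\mathcal B}-\mathcal B)\preceq4^{-T}S_0\qquad\text{for all }T\ge T_0.$$

Here $T_0$ is the precision at which noncollinear triples of errors can be told from collinear ones. If $q\ge2$ and the other $n-h$ errors have any joint density, then $k=h+1$ almost surely. In that case $h\ge2Cp\log^5n$ suffices.

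The output also gives an approximate solution of (1.2). For each $J$, take the $\lceil0.9h\rceil$ final residuals closest to $r_{j_0}$ in the Mahalanobis distance of $M_J$. Among these subsets, let $\tilde H$ be one whose residuals have the smallest covariance determinant. Relaxing both the coverage and the objective is in the spirit of Mount et al. (2014).

**Corollary 2.** *In the setting of Theorem 2, let the errors be i.i.d. Let $\Sigma^*$ be the residual covariance matrix of a subset attaining $Q_h$. There is a constant $C'=C'(q,K,c_0)$ such that the following holds with probability at least $1-2/n$. If $\Sigma^*\succeq\Gamma_0$ and $h^2\ge C'p\max(h,k_{\Sigma^*})\log^5n$, then*
$$\det\hat\Sigma_{LS}(\tilde H)\le C'Q_h.$$

The condition on $h$ holds at every error distribution when $h^2\ge C'pn\log^5n$.

## 5 The computational lower bound

We use a standard assumption of lattice cryptography.

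**(L)** No polynomial-time quantum algorithm approximates the length of a shortest nonzero vector of every lattice within a factor polynomial in the dimension.

It enters only through the following theorem of Bruna et al. (2021), stated here in standard normal units. Let $s$ be uniform on the sphere of radius $\sqrt\ell$ in $\mathbb R^\ell$, fix $c'>0$, and consider polynomially many pairs
$$(u_j,t_j),\qquad t_j=s^tu_j+\ell^{-c'}g_j\pmod 1, \tag{5.1}$$
with independent $u_j\sim N(0,I_\ell)$ and $g_j\sim N(0,1)$. Under (L), no polynomial-time algorithm distinguishes these, with an advantage bounded away from zero, from pairs in which the $t_j$ are independent and uniform modulo 1. As in that paper, real numbers are represented with polynomially many digits.

**Theorem 3.** *Assume (L), and fix $q\ge1$, $\gamma\in(0,1)$ and $c>0$. Let $p\le h\le k\le n$, where $h,k,n$ are polynomially bounded and polynomial-time computable functions of $p$, and $k=n$ if $q=1$. Suppose that*
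$$h^2\le p^{1-\gamma}k. \tag{5.2}$$
*Let the carriers be standard normal, and put $\sigma=n^{-c}$ and $\Gamma=\sigma^2I$.*

*(a) There are distributions $F_p$ such that i.i.d. errors from $F_p$ satisfy $h_\Gamma\ge h$ and $k_\Gamma\le k$ with probability tending to one, but no randomized polynomial-time algorithm achieves*
$$P\big(\|\hat{\mathcal B}-\mathcal B\|\le1/10\big)\ge1/2$$
*for all large $p$ and all $\mathcal B$ with $\|\mathcal B\|\le n^2$.*

*(b) If the responses are rounded to multiples of $\sigma$, the same holds with distributions $F_p$ that have an atom of mass at least $h/n$ at zero.*

The algorithm may know $F_p$. So in the range (4.1) the estimation error can be brought below the noise level $\sigma$, whereas in the range (5.2) no fixed polynomial multiple of the noise level can be guaranteed. By Proposition 1 the obstacle is purely computational when $h\ge Cp\log n$ and $c>1$.

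**Remark.** For $q=1$ and $\alpha=h/n$, condition (5.2) reads $n\le p^{1-\gamma}/\alpha^2$, and part (b) is the model of Diakonikolas et al. (2025a) with rounded responses. Our $F_p$ adapts their discrete Gaussian error distribution. The nearly linear dependence on $p$ comes from adding correlated normal noise, which makes the simulated errors exactly independent of the carriers. This kind of Gaussian decomposition was used for other purposes by Peikert (2010) and by Brakerski and Döttling (2020).

**Corollary 3.** *Assume (L), and let $q,\gamma,c,h,n$ be as in Theorem 3 with $k=n$ and $h\ge Cp\log n$, where $C=C(q)$ is large enough. For standard normal carriers, no polynomial-time algorithm finds, with probability at least $2/3$ for every $\mathcal B$ and every distribution of i.i.d. errors, a subset $H$ with $\#H\ge0.9h$ and $\det\hat\Sigma_{LS}(H)\le n^cQ_h$.*

## 6 Conclusions

Under model (1.1) and assumption (L), the number of regular observations needed by a polynomial-time method is $\sqrt{pk}$ in the worst case, up to logarithms and an arbitrarily small power of $p$. This gives a reason for joint robust fitting beyond equivariance and efficiency. A single response places all errors on one line, where there is a gap between the statistical requirement $p$ and the computational requirement $\sqrt{pn}$. A second response closes this gap, up to logarithms, whenever no tube contains many more errors than the regular ellipsoid.

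The results do not cover bad leverage points or other outliers that depend on the carriers. The algorithm is exponential in $q$ and is analyzed in exact arithmetic, and we have not tried to make its constants practical. The conjecture of Diakonikolas et al. (2025a) for exact real data is not settled by Theorem 3.

## 7 Appendix

We may assume $Ex=0$ and $\Sigma_x=I$. Unless they are specified in a statement, $C$ and $c$ are positive constants that may change from line to line. They depend on $q$ and $K$ and, in the proofs of Theorem 2 and its corollaries, on $c_0$.

**Proof of Proposition 1.** Consider the sets $\{z\in\mathbb R^{p+q}:\|G^tz-\mu\|\le1\}$, with $G\in\mathbb R^{(p+q)\times q}$, and their complements. By Warren (1968) they pick out at most $e^{Cd}$ subsets of $2n$ points. The relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Section 5.1) then show, for any i.i.d. sample, that with probability at least $1-1/n$ all these sets $\mathcal C$ satisfy
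$$\big|\#\{j:(x_j,y_j)\in\mathcal C\}-nP(\mathcal C)\big|\le0.01\,nP(\mathcal C)+Cd. \tag{7.1}$$

Suppose that a linear function of $(x,y)$ has a density bounded by $1/s$, and has standard deviation $\omega$ over $H$. By Chebyshev's inequality, three quarters of $H$ lie in a slab of probability at most $4\omega/s$. If $\#H\ge4Cd$, then (7.1) yields
$$s\le9n\omega/\#H. \tag{7.2}$$
(For $\omega=0$, use arbitrarily thin slabs.) Apply this to $u^t(y-\hat{\mathcal B}_{LS}(H)^tx)$, for any $u\in\mathbb R^q$. Since $x$ is normal and independent of $\varepsilon$, we can take $s=\|(\hat{\mathcal B}_{LS}(H)-\mathcal B)u\|$. Also $\omega^2=u^t\hat\Sigma_{LS}(H)u$. □

**Proof of Theorem 1.** The initial differences $r_j-r_i$ are invariant under the stated transformations. So are the windows, the vectors $a$ and the numbers $b^t(x_j-x_i)$. Equivariance follows by induction.

A step multiplies $\det A$ by $2^{1-q}(2^q+\frac12)\ge2$. Every window satisfies $\|M_J^{1/2}L\|\le1$, and $A^t\Gamma_0A\preceq M_J$. Hence
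$$\|\Gamma_0^{1/2}Aa\|\le\Big\|\sum_j\nabla\psi_l(z_j)\Big\|=O(n).$$
An informative triple has $\|a\|\ge c_0$, so the new matrix $A'$ satisfies
$$\|\Gamma_0^{1/2}A'\|\le\tfrac12\|\Gamma_0^{1/2}A\|+O(n).$$
This norm starts at $2^{-T}$, and therefore remains $O(n)$. Since $|\det(\Gamma_0^{1/2}A)|$ starts at $2^{-qT}$ and at least doubles each time, there are $O(T+\log n)$ steps. Each step inspects $O(n^{q+1}\lambda^3)$ windows at a cost of $O(n^2)$ each. The start and the updates cost $O(n^3)$ each. □

**Proof of Lemma 1.** We condition on the errors. Let $S_\varepsilon$ be their sample covariance matrix, and put
$$G=n^{-1}\sum_jx_j(\varepsilon_j-\bar\varepsilon)^tS_\varepsilon^{-1/2}.$$
Bernstein's inequality, applied to each coordinate, shows that with probability $1-O(n^{-2})$,
$$\max_j\|x_j\|\le C\lambda\sqrt p\le n,\qquad\|\bar x\|\le C\sqrt{d/n},\qquad\|G\|\le C\lambda\sqrt{p/n}\le\tfrac14. \tag{7.3}$$
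Truncating $x$ at norm $C\lambda\sqrt p$ changes its second moment matrix by $O(1/n)$. The matrix Chernoff inequality (Tropp 2012) thus gives $\|S_x-I\|\le C\sqrt{p\lambda^3/n}$ with probability $1-O(n^{-2})$. In particular
$$\|S_x^{-1}-I\|\le2^{-q-3}. \tag{7.4}$$

*Part (a).* The least squares error is $\Delta=S_x^{-1}GS_\varepsilon^{1/2}$, so $\Delta^t\Delta\preceq S_\varepsilon/4$. Moreover,
$$S_0=S_\varepsilon^{1/2}(I-G^tS_x^{-1}G)S_\varepsilon^{1/2}\succeq\tfrac78S_\varepsilon.$$
Hence $\Delta^t\Delta\preceq S_0$, which is (3.1).

*A uniform bound.* Let $e_j=W^t\varepsilon_j-\mu$, with arbitrary $W\in\mathbb R^{q\times q}$ and $\mu\in\mathbb R^q$. Let $\nu$ be the largest number of the $e_j$ in a ball of radius 1. For $U\in\mathbb R^{p\times q}$ with $\|U\|\le1$ and a unit vector $u\in\mathbb R^p$, consider the two families
$$f_j(x)=\kappa(e_j+U^tx)\qquad\text{and}\qquad f_j(x)=u^tx\,\psi_l(e_j+U^tx)-u^tU\nabla\psi_l(e_j+U^tx).$$
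We claim that with probability $1-O(n^{-2})$, for both families and all parameter values,
$$\Big|\sum_j\{f_j(x_j)-Ef_j(x)\}\Big|\le C\sqrt{d(\nu+d)}. \tag{7.5}$$

For each $x$, at most $\nu$ of the $f_j(x)$ are nonzero, and each is bounded by $C(1+|u^tx|)$. By (2.1),
$$\sum_jE|f_j(x)|^m\le m!\,C^m\nu\qquad(m\ge2).$$
For fixed parameters, Bernstein's inequality bounds the left side of (7.5) by $C(\sqrt{\nu t}+t)$ with probability at least $1-2e^{-t}$. The same holds for a sum over any fixed subset of the indices.

To make the bound uniform, let $I_0=\{j:\|e_j\|_\infty\le n^3\}$. This set is determined by the signs of $2qn$ affine functions of $(W,\mu)$, so it takes at most $n^C$ values. On (7.3), the terms with $j\notin I_0$ have $f_j(x_j)=0$. Their expectations sum to $O(1)$, because $E\|x\|^2=p\le n$.

For a given $I_0$, the tuples $(e_j)_{j\in I_0}$ lie in a sup-norm ball of radius $n^3$ in a space of dimension at most $q^2+q$. Take $n^{-4}$-nets of these balls, of the matrices $U$ and of the vectors $u$. There are at most $e^{Cd}$ combinations. Each $f_j(x)$ is Lipschitz in $(e_j,U,u)$ with constant $C(1+\|x\|)^2$. So passing to a nearest net point changes the sum and its expectation by $O(1)$. It increases $\nu$ by at most a constant factor. A union bound, with $t$ a large multiple of $d$, proves (7.5).

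*Part (b).* Put $D=(\mathcal B-\hat{\mathcal B})A$, $W=AL$ and $U=DL$. Then $\|U\|\le\|L\|\le1$, $\nu=\nu(L)$ and
$$L^tr_j-\mu=e_j+U^tx_j.$$
For the first family we have $\sum_jEf_j\le\nu$, so (7.5) gives $N(L)\le C(\nu+d)$.

A ball of radius $R$ is covered by $(1+8R)^q$ balls of radius $1/4$, and $\kappa(z)\ge9/16$ for $\|z\|\le1/2$. Therefore, deterministically,
$$\#\{j:\|L^tr_j-\mu\|\le R\}\le2(1+8R)^qN(L)\qquad\text{for all }\mu. \tag{7.6}$$
Choose $\mu$ so that $\nu$ of the $e_j$ have norm at most 1, and let $R=6\sqrt q$. Since $P(\|U^tx\|\le2\sqrt q)\ge3/4$, we have
$$\sum_jE\kappa\big((e_j+U^tx)/R\big)\ge\nu/3.$$
Apply (7.5) to $(W,\mu,U)/R$, for which the count is at most $C\nu$. With (7.6) this gives
$$\nu/3-C\sqrt{d(\nu+d)}\le CN(L),$$
and hence $\nu\le C(N(L)+d)$.

*Part (c).* Take $\mu=L^tr_i$, and put $\Psi(\xi)=\sum_j\psi_l(e_j+\xi)$. Near any $\xi$ at most $\nu$ terms are nonzero, so $\nabla\Psi$ is Lipschitz with constant $C\nu$. For the second family,
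$$\sum_jEf_j=E\{u^tx\,\Psi(U^tx)-u^tU\nabla\Psi(U^tx)\}.$$
This expression vanishes for an affine function $\Psi$, since $Ex=0$ and $Exx^t=I$. Subtracting the first-order Taylor polynomial of $\Psi$ at 0, we bound its absolute value by
$$C\nu\,E\big\{|u^tx|\,\|U^tx\|^2+\|U\|\,\|U^tx\|\big\}\le C\nu\|L\|^2.$$
Since $U\sum_j\nabla\psi_l(z_j)=Da$, (7.5) and part (b) give
$$\Big\|\sum_jx_j\psi_l(z_j)-Da\Big\|\le C\Big\{\sqrt{d(N(L)+d)}+N(L)\|L\|^2\Big\}.$$
Centering the $x_j$ adds at most $\|\bar x\|N(L)\le C\sqrt{dN(L)}$. The result now follows from (7.4) and $\|Da\|\le\|a\|$. □

**Proof of Lemma 2.** Write $N_\tau=N(L^{(m)}_\tau)$ and $\delta=1/\lambda\le1/2$. Let $\tau$ maximize $\tau^{\delta-m}N_\tau$ over all nonnegative integer powers of $\exp(\delta^2)$. Then
$$\tau^{m-\delta}\le N_\tau/N_1\le n.$$
So $\tau\le n^2$ and $\tau^\delta\le e^2$, which gives the first inequality.

Let $i$ attain $N_\tau$. Define $\phi(t)=\sum_j\kappa(z_j(t))$, where $z_j(t)$ is $z_j$ with its first $m$ coordinates multiplied by $e^{-t}$. Then $\phi(0)=N_\tau$, and by maximality
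$$\phi(\delta^2)\le N_{\tau\exp(\delta^2)}\le e^{(m-\delta)\delta^2}N_\tau.$$
Only indices with $\|z_j(\delta^2)\|\le1$ contribute to $\phi$ on $[0,\delta^2]$. By (7.6) and the last display there are at most $CN_\tau$ of them. Hence $\phi'$ is Lipschitz on this interval with constant $CN_\tau$, and
$$\phi'(0)\le(m-\delta+C\delta^2)N_\tau.$$
For large $n$ we conclude that
$$\sum_{l\le m}\sum_j\partial_l\psi_l(z_j)=m\phi(0)-\phi'(0)\ge\delta N_\tau/2.$$
One of the at most two values of $l$ contributes at least half of this sum. □

**Proof of Theorem 2.** Write $h=h_\Gamma$, $k=k_\Gamma$ and $\theta=\sqrt{dk}/h$. By taking the constant in (4.1) large, we can make $\lambda^2\theta$ as small as we wish. The constants below do not depend on this choice. Since $n/d\ge h/d\ge\theta^{-2}$, both lemmas apply whenever (4.1) holds for some $\Gamma$. We work on the event of Lemma 1.

*The certificate is preserved.* Suppose that (3.1) holds before a step. Put $D=(\mathcal B-\hat{\mathcal B})A$, $v=a/\|a\|$ and $D'=D-bv^t/\|a\|$. For large $c_0$, Lemma 1(c) and (3.2) give $\|D'v\|\le2^{-q-2}$. Since $D'$ and $D$ agree on $v^\perp$,
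$$\|D'(\tfrac12I+2^qvv^t)\|\le\tfrac12(1+2^{-q-2})+\tfrac14\le1.$$
This is (3.1) after the step.

From now on $(\hat{\mathcal B},A)$ is the final pair, so that no triple is informative. We put $\tilde\Gamma=A^t\Gamma A$ and assume $c_0\ge8q$.

*Choice of $J$.* The matrix $L=(\tilde\Gamma+I)^{-1/2}$ has $\|L\|\le1$ and $\nu(L)\ge h$. By Lemma 1(b) there is an index $j_0$ such that
$$H=\{j:\|L^t(r_j-r_{j_0})\|\le1\}$$
has at least $ch$ elements. Among the vectors $r_j-r_{j_0}$, $j\in H$, and the $q$ coordinate vectors, choose $q$ with the largest absolute determinant. By Cramer's rule, each $r_j-r_{j_0}$ with $j\in H$ is a combination of them with coefficients in $[-1,1]$. Let $J$ consist of $j_0$ and the chosen indices, padded with copies of $j_0$. Since $\rho^2\ge4q$,
$$(r_j-r_{j_0})^tM_J^{-1}(r_j-r_{j_0})\le1/4\qquad(j\in H). \tag{7.7}$$
Thus $N(L^{(m)}_1)\ge ch$ for both kinds of window. The definition of $H$ and the inequality $\Gamma_0\preceq\Gamma$ also give, for a constant $C_1$,
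$$M_J\preceq C_1(\tilde\Gamma+\lambda^2I). \tag{7.8}$$

*The planar window* ($q\ge2$). Take the triple of Lemma 2 with $m=2$, and write $N=N(L)$. Then $N\ge ch\tau^2\ge d$ and $\|a\|\ge v_l^ta\ge N/(4\lambda\tau s_2)$. Since (3.2) fails,
$$\frac N{4\lambda\tau s_2}<c_0\sqrt{2dN}+\frac{c_0N}{(\tau s_2)^2}.$$
As $\tau s_2\ge\rho=c_0^2\lambda$, the last term is at most half of the left side. It follows that
$$s_2^2\ge\frac{cN}{d\lambda^2\tau^2}\ge\frac{ch}{d\lambda^2}\ge2C_1\lambda^2, \tag{7.9}$$
where the last inequality uses that $\lambda^2\theta$ is small.

Let $V=(v_2,\dots,v_q)$. By (7.9), $C_1\lambda^2I\preceq\frac12V^tM_JV$. So (7.8) implies
$$V^tM_JV\preceq2C_1V^t\tilde\Gamma V.$$
For any $\tau$ and $\mu$, the map $V^t$ therefore sends $\{e:\|(L^{(1)}_\tau)^te-\mu\|\le1\}$ into a translate of $\sqrt{2C_1}\,V^t\mathcal E_{\tilde\Gamma}$. That set is covered by $C$ translates of $V^t\mathcal E_{\tilde\Gamma}$. The preimage of each of these is a tube $\mathcal L+\mathcal E_{\tilde\Gamma}$ with $\mathcal L$ parallel to $v_1$, and contains at most $k$ of the points $A^t\varepsilon_j$. Hence $\nu(L^{(1)}_\tau)\le Ck$, and Lemma 1(b) gives
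$$N(L^{(1)}_\tau)\le Ck\qquad\text{for all }\tau\ge1. \tag{7.10}$$
For $q=1$ this is trivial, and the terms involving $s_2$ below are absent.

*The axial window.* Now take the triple of Lemma 2 with $m=1$. We have $d\le ch\tau\le N\le Ck$, so $\tau\le Ck/h$. Since (3.2) fails,
$$\frac N{4\lambda\tau s_1}<c_0\sqrt{2dN}+\frac{c_0N}{(\tau s_1)^2}+\frac{c_0N}{s_2^2}.$$
The middle term on the right is absorbed as before. Using (7.9), we obtain
$$\frac1{s_1}\le C\lambda\Big(\sqrt{\frac{\tau d}h}+\frac{\lambda^2\tau d}h\Big)\le C\lambda(\theta+\lambda^2\theta^2)\le C\lambda\theta.$$
Together with (7.8) and the smallness of $\lambda^2\theta$, this yields
$$\tilde\Gamma\succeq c(\lambda\theta)^{-2}I\succeq\rho^2I. \tag{7.11}$$
By (3.1),
$$A^t(\hat{\mathcal B}-\mathcal B)^t(\hat{\mathcal B}-\mathcal B)A\preceq I\preceq C(\lambda\theta)^2A^t\Gamma A.$$
This is (4.2), because $(\lambda\theta)^2=pk\lambda^3/h^2$. □

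**Proof of Corollary 1.** Choose $T_0$ so that no tube of shape $4^{-T_0}S_\varepsilon$ contains three noncollinear errors. Since $S_0\preceq S_\varepsilon$, for $T\ge T_0$ we have $h_{\Gamma_0}\ge h$ and $k_{\Gamma_0}\le k$. Apply Theorem 2 with $\Gamma=\Gamma_0$, noting that the event of Lemma 1 does not depend on $T$. □

**Proof of Corollary 2.** We work on the events of Lemma 1 and (7.1). The hypothesis makes $h/d$ as large as we wish. Put $\Gamma=100q\Sigma^*$.

By Markov's inequality, $\mathcal E_\Gamma$ contains at least $0.99h$ residuals of the MLTS fit. By (7.1), the corresponding cylinder has probability at least $0.97h/n$. Since $x$ and $\varepsilon$ are independent, some translate of $\mathcal E_\Gamma$ has at least this probability under the error distribution. Applying (7.1) again gives $h_\Gamma\ge0.95h$. Covering a wide tube by narrow ones gives $k_\Gamma\le Ck_{\Sigma^*}$.

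Theorem 2 thus applies, and for large $C'$ it makes $\lambda\|(\hat{\mathcal B}-\mathcal B)\Gamma^{-1/2}\|$ as small as we wish. By (2.1), the set $\{x:(\hat{\mathcal B}-\mathcal B)^tx\notin\mathcal E_\Gamma\}$ then has probability at most $1/n$. By (7.1) it contains at most $Cd$ of the carriers. So at least $0.9h$ of the $r_j$ lie in one translate of $2\mathcal E_{\tilde\Gamma}$.

Choose $J$ from these indices as for (7.7). Then $M_J\preceq C\tilde\Gamma$ by (7.11), and the residuals in the subset attached to $J$ have covariance matrix at most $M_J/4$. In the original coordinates, the residuals on $\tilde H$ therefore have covariance determinant at most $C\det\Gamma\le CQ_h$. Refitting by least squares can only decrease it. □

**Proof of Theorem 3.** Let $\ell=\lfloor p^{\gamma/2}\rfloor$. Every large integer $\ell$ arises in this way. Choose $c'$ so that $\sigma'=\ell^{-c'}\le\sigma n^{-3}$, and put $R=k/(10h)$. By (5.2) and $h\ge p$, we have $R\to\infty$. Write $[t]$ for the integer nearest to $t$.

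*The error distribution.* With probability $k/(2n)$, an error from $F_p$ is of the first type, namely
$$\big(\sigma'g-[Rg'+\sigma'g],\,0,\dots,0\big)^t, \tag{7.12}$$
with independent standard normal $g$ and $g'$. Otherwise it is drawn from $N(0,n^8I_q)$.

The probability that an error is of the first type and that the rounded term in (7.12) vanishes is $(5/\sqrt{2\pi}+o(1))h/n$. Hence $h_\Gamma\ge h$ with probability tending to one. Also with probability tending to one, at most $k-2$ errors are of the first type.

Let $q\ge2$. If three errors of the second type lie within distance 1 of a line, their projections on the first two coordinates form a triangle with an altitude of at most 2. For a given triple this has probability $O(n^{-4})$. So with probability tending to one no such triple exists, and $k_\Gamma\le k$.

Suppose now that an algorithm with the performance in (a) exists. We use it to recognize $2n$ pairs of the form (5.1). Whenever the construction below aborts, we answer "uniform". Distributional claims refer to the case (5.1).

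*Making the hidden vector normal.* Put $\eta^2=4\ell/p$ and draw $\varrho^2\sim\eta^2\chi^2_p$. Abort if $\varrho^2<\ell$, which has probability $o(1)$. Extend each $u_j$ by $p-\ell$ independent standard normal coordinates, and add $\sqrt{\varrho^2-\ell}$ times the last of them to $t_j$. Apply one uniformly random orthogonal transformation to all the extended vectors, and call the results $x_j$. Then
$$t_j=w^tx_j+\sigma'g_j\pmod1,$$
where $w$ has length $\varrho$ and a uniform direction. Up to total variation $o(1)$, we have $w\sim N(0,\eta^2I_p)$, independently of the standard normal $x_j$ and $g_j$.

*Removing the modulus.* Assign each $j\le n$ to the first type independently with probability $k/(2n)$. Let $X$ have the corresponding $x_j^t$ as its rows. Abort if $\|X\|^2>9k$, which has probability $o(1)$ since $p\le k$. By (5.2),
$$\frac{R^2}{9k\eta^2}=\frac{pk}{3600\,\ell h^2}\ge\frac{p^\gamma}{3600\,\ell}>1$$
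for large $p$. We can therefore draw, with fresh randomness,
$$\xi\sim N(0,\,R^2I-\eta^2XX^t).$$
Conditionally on the carriers and the types, $\zeta=Xw+\xi$ has distribution $N(0,R^2I)$ and is independent of the $g_j$. For an index of the first type, compute
$$y_{j1}=(t_j+\xi_j)-[t_j+\xi_j]-\xi_j,$$
and set the other responses to zero. Since $t_j+\xi_j\equiv\zeta_j+\sigma'g_j$ modulo 1,
$$y_{j1}=w^tx_j+\sigma'g_j-[\zeta_j+\sigma'g_j].$$
Given the carriers and the types, these errors are i.i.d. with the law (7.12).

For an index of the second type, draw $y_j\sim N(0,n^8I_q)$. Omitting the signal $w^tx_j$ from all these responses changes the joint law by at most $\sqrt{4\ell n}/n^4$ in total variation.

*Separating the slope from the errors.* The errors still depend on $w$. Draw $w'\sim N(0,n^2I_p)$ and add $w'^tx_j$ to every $y_{j1}$. The slope becomes $\mathcal B=(\beta,0,\dots,0)$ with $\beta=w+w'$. Given all the earlier variables, $\beta$ is $N(w,n^2I)$, which is within total variation $\|w\|/n$ of $N(0,n^2I)$.

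Up to total variation $o(1)$, we have thus produced a sample from (1.1) with errors from $F_p$, and with a slope that is independent of the carriers and errors and has norm at most $n^2$. Run the algorithm, and subtract $w'$ from the first column of its output. The result $\hat w$ satisfies $\|\hat w-w\|\le1/10$ with probability at least $1/2-o(1)$.

*The test.* Average $\cos2\pi(t_j-\hat w^tx_j)$ over the $n$ unused pairs. If $\|\hat w-w\|\le1/10$, its conditional mean is
$$\exp\{-2\pi^2(\|\hat w-w\|^2+\sigma'^2)\}\ge0.8$$
for large $p$. If the $t_j$ are uniform, the mean is zero. Comparing the average with $1/2$ gives an advantage of at least $1/2-o(1)$, in time polynomial in $\ell$. This contradicts (L) and proves (a).

For (b), replace $\sigma'$ by 0 in (7.12). The new distribution has the required atom, and the bounds on $h_\Gamma$ and $k_\Gamma$ still hold. Couple the two models, with $\beta\sim N(0,n^2I)$, through the same normal variables. For one observation, $[Rg'+\sigma'g]\ne[Rg']$ has probability $O(\sigma')$. Otherwise the first responses differ by $\sigma'g$. Given the errors and $\beta$, they are normal with standard deviation $\|\beta\|$, which exceeds 1 with probability $1-o(1)$. On that event their roundings differ with probability $O(\sigma'/\sigma)=O(n^{-3})$. So the two rounded samples coincide with probability $1-o(1)$, and the same reduction applies after rounding. □

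**Proof of Corollary 3.** Take the univariate instance of Theorem 3(a) with $k=n$ and $\sigma=n^{-c_1}$, where $c_1=(c+5q)/2$, and let $\beta$ be its slope. Append $q-1$ independent standard normal responses. By Hadamard's inequality, $Q_h\le\sigma^2n^{q-1}$ with probability tending to one.

Suppose that an algorithm returns a subset $H$ as in the statement. Then $\det\hat\Sigma_{LS}(H)\le n^{-4q}$, so we can compute a unit vector $u=(u_1,u')$ with $u^t\hat\Sigma_{LS}(H)u\le n^{-4}$. For a new observation, and conditionally on its first error, $u^t(y-\hat{\mathcal B}_{LS}(H)^tx)$ is normal with variance
$$s^2=\|u'\|^2+\|u_1\beta-\hat{\mathcal B}_{LS}(H)u\|^2.$$
By (7.2), $s\le9/n$. Hence $|u_1|\to1$, and $\hat{\mathcal B}_{LS}(H)u/u_1$ is within $1/10$ of $\beta$ for large $p$. This happens with probability at least $2/3-o(1)$, which contradicts Theorem 3(a). □
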